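\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Bias and Variance Theorems for Differential Equation-Constrained Local Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order differential equation reduces a local polynomial fit of any degree to a fit with one parameter. Ge and Braun stated the asymptotic conditional bias and variance of the resulting estimator for linear equations, and gave a derivation for exponential growth. This paper gives a short proof for every linear equation and every degree. The estimation error is a weighted average whose weights are those of local constant regression, up to a factor $1+O(h)$. The differential equation can therefore be removed before any limit is taken. The variance formula and the odd-degree bias formula are obtained as stated. The even-degree formula is false as stated: it lacks one term and needs a condition on the bandwidth. We prove the corrected formula and show by examples that both changes are needed.
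\end{abstract}

\section{Introduction}

Local constant regression \citep{nadaraya,watson} estimates a curve by an average with nonnegative weights. Local polynomial regression \citep{fan} lowers the bias by fitting more parameters, which is difficult where data are sparse. When the curve solves a first-order differential equation (DE), its value at a point determines its derivatives there, and one local parameter is enough. \citet{ding} introduced this constraint for estimating the parameters of a DE. \citet{gb25} used it to estimate the curve, and called the fit of degree $k$ the DE1-$k$ estimator.

The main results of \citet{gb25}, Theorems 1 and 2 in the arXiv version, give the conditional bias and variance of this estimator under a linear DE. Their derivation treats $g'=\lambda g$. It writes the full Taylor polynomial into ratios of sums, replaces the sums by integrals without an error bound, and expands the integrals separately for the bias and the variance. The same calculation appears in \citet{gb26a}. For a general linear DE, \citet{gb26b} give a derivation when $k=1$, and \citet{gb26c} state the formulas for nonlinear equations. We know of no earlier proof for all linear equations and all degrees.

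The proof given here never computes the fitted polynomial. It uses only the value and slope at the evaluation point of a single regressor. Because the local constant weights are nonnegative and sum to one, all other terms can be discarded inside the finite sums, whatever the design. One elementary estimate for kernel sums then gives both theorems, and the parity of $k$ enters only in the last step.

The tools are classical. Writing the bias in terms of Taylor remainders and empirical kernel moments is the method of \citet[Chapter 3]{fan}. Fitting a parametric family by local least squares is studied by \citet{gozalo}. In density estimation, \citet{hjort} observed that a local fit with one parameter has an extra bias term, and the term restored below is of that kind.

\subsection{Linear Differential Equation-Constrained Model}

On a compact interval $I$, let
\begin{equation}\label{model}
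y_i=g(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad g'(x)=a(x)g(x)+b(x).
\end{equation}
As in model (6) of \citet{gb25}, the functions $a$ and $b$ are known and have $k+2$ continuous derivatives, where $k\ge0$ is the degree of the fit. Given the design $X=(x_1,\dots,x_n)$, the errors are uncorrelated with mean zero and variances $\sigma^2(x_i)$. Exponential growth is the case $a=\lambda$, $b=0$.

\subsection{Outline of the Paper}

Section 2 defines the estimator and derives an exact expression for its error. Section 3 states the theorems and compares them with the earlier statements. Section 4 contains the counterexamples, and Section 5 a short discussion. The proof consists of Section 2 and Appendix A.

\section{DE-Constrained Local Polynomial Regression}

Fix an evaluation point $x_0$, a kernel $K\ge0$ and a bandwidth $h$. The scaled design points and the local constant weights are
\[
u_i=\frac{x_i-x_0}{h},\qquad w_i=\frac{K(u_i)}{\sum_j K(u_j)}.
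\]
Given a trial value $\alpha$ for $g(x_0)$, repeated differentiation of the DE supplies trial values for the derivatives at $x_0$. Let $g_k^*(x;\alpha)$ be the resulting Taylor polynomial of degree $k$. The DE1-$k$ estimator $\widehat g_k(x_0)$ is the value of $\alpha$ that minimizes
\[
\sum_i w_i\{y_i-g_k^*(x_i;\alpha)\}^2 .
\]

By construction, $g_k^*(\cdot\,;\alpha)$ is the Taylor polynomial of the solution of the DE through $(x_0,\alpha)$. That solution is $g+\{\alpha-g(x_0)\}\phi$, where $\phi(x)=\exp\int_{x_0}^x a(t)\,dt$. Let $T$ and $P$ be the Taylor polynomials of degree $k$ of $g$ and $\phi$ at $x_0$, and put $P_i=P(x_i)$ and $r_i=g(x_i)-T(x_i)$. Then
\[
y_i-g_k^*(x_i;\alpha)=r_i+\varepsilon_i-\{\alpha-g(x_0)\}P_i .
\]
The fit is thus a regression through the origin on $P_i$, and
\begin{equation}\label{error}
\widehat g_k(x_0)-g(x_0)=\frac{\sum_i w_iP_i(r_i+\varepsilon_i)}{\sum_i w_iP_i^2}.
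\end{equation}
All that we need to know about $P$ is
\begin{equation}\label{slope}
P(x_0)=1,\qquad P'(x_0)=A:=\begin{cases}a(x_0),&k\ge1,\\ 0,&k=0.\end{cases}
\end{equation}

\section{Asymptotic Properties}

Let $x_0$ be an interior point of $I$, and let $h\to0$ and $nh\to\infty$ as $n\to\infty$. We work under the following conditions.

\medskip
(I) The function $g$ follows model (\ref{model}). The DE then gives it $k+3$ continuous derivatives, so no separate smoothness assumption is needed. We write $c_j=g^{(j)}(x_0)/j!$.

(II) The design density $f$ is positive and twice continuously differentiable near $x_0$.

(III) The kernel $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$. We write $\mu_j=\int u^jK(u)\,du$ and $R(K)=\int K^2(u)\,du$.

(IV) The variance function $\sigma^2$ is continuous at $x_0$.
\medskip

In a \emph{random design}, the $x_i$ are independent with density $f$. \citet{gb25} also allow fixed designs, without giving conditions on them. Here a \emph{fixed design} is one whose empirical distribution function $F_n$ satisfies $\sup|F_n-F|=O(1/n)$, where $F$ is the distribution function of $f$. Equally spaced and quantile designs are of this type. For fixed designs only, we take $K$ to have bounded variation, as every piecewise continuously differentiable kernel does. Set
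\[
\delta=(nh)^{-1/2}\ \text{ for a random design},\qquad \delta=(nh)^{-1}\ \text{ for a fixed design}.
\]
For a fixed design, $O_p$ and $o_p$ mean $O$ and $o$.

\subsection{Asymptotic Conditional Bias and Variance}

\textbf{Theorem 1 (Asymptotic Conditional Bias)} Assume (I)--(III). If $k$ is odd, then
\begin{equation}\label{odd}
\Bias(\widehat g_k(x_0)\mid X)=\frac{g^{(k+1)}(x_0)}{(k+1)!}\,\mu_{k+1}h^{k+1}+o_p(h^{k+1}).
\end{equation}
If $k$ is even, then
\begin{equation}\label{even}
\Bias(\widehat g_k(x_0)\mid X)=B_k\,\mu_{k+2}h^{k+2}+O_p(h^{k+3}+h^{k+1}\delta),
\end{equation}
where, with $A$ as in (\ref{slope}),
\[
B_k=\frac{g^{(k+2)}(x_0)}{(k+2)!}+\frac{g^{(k+1)}(x_0)}{(k+1)!}\left\{\frac{f'(x_0)}{f(x_0)}+A\right\}.
\]
The remainder in (\ref{even}) is $o_p(h^{k+2})$ when $\delta=o(h)$, that is, when $nh^3\to\infty$ for a random design or $nh^2\to\infty$ for a fixed design.

\medskip\noindent
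\textbf{Theorem 2 (Asymptotic Conditional Variance)} Assume (I)--(IV). For every $k$,
\begin{equation}\label{variance}
\Var(\widehat g_k(x_0)\mid X)=\frac{\sigma^2(x_0)R(K)}{nhf(x_0)}+o_p\!\left(\frac1{nh}\right).
\end{equation}

Both theorems are proved in Appendix A.

\subsection{Comparison with the Earlier Statements}

Formulas (\ref{odd}) and (\ref{variance}) are those of \citet{gb25}. Their even-degree formula prints the factor $h^{k+2}$ twice, which we read as a misprint. It differs from (\ref{even}) in two further ways.

First, it omits $A$, as do the versions in \citet{gb26a,gb26b,gb26c}. The constant is therefore correct only when $k=0$ or $a(x_0)g^{(k+1)}(x_0)=0$. Under exponential growth with even $k\ge2$,
\[
B_k=\frac{\lambda^{k+1}g(x_0)}{(k+1)!}\left\{\frac{\lambda}{k+2}+\lambda+\frac{f'(x_0)}{f(x_0)}\right\}.
\]
Of the first two terms in braces, Theorem 1 of \citet{gb25} has only the first, and their Corollary 1 has only the second.

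Second, it gives the remainder as $o_p(h^{k+2})$, while the only bandwidth conditions listed are $h\to0$ and $nh\to\infty$. These do not suffice. The condition $nh^3\to\infty$ is the usual one for local polynomials of even degree \citep[Theorem 3.1]{fan}. It holds for bandwidths of order $n^{-1/(2k+5)}$, which balance the squared bias and the variance.

\section{Examples Under Exponential Growth}

These examples show that the changes to the even-degree formula cannot be avoided. They play no part in the proofs. Take $I=[-\frac12,\frac12]$, $f=1$, $a=1$, $b=0$, $g(x)=e^x$, $x_0=0$ and $k=2$. Then $P(x)=T(x)=1+x+x^2/2$, and
\[
P(x)\{e^x-T(x)\}=\tfrac16x^3+\tfrac5{24}x^4+O(|x|^5).
\]
By Lemma 1 of Appendix A, $(nh)^{-1}\sum_iK(u_i)\to1$ and $\sum_iw_iu_i^4\to\mu_4>0$ in probability. Hence (\ref{error}) gives
\begin{equation}\label{example}
\frac{\Bias(\widehat g_2(0)\mid X)}{h^4}=\frac{5\mu_4}{24}+\{1+o_p(1)\}\frac{Z_n}{6}+o_p(1),
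\qquad Z_n=\frac1{nh^2}\sum_iu_i^3K(u_i).
\end{equation}
For a random design and $h\le\frac12$, the variable $Z_n$ has mean zero and variance $\tau^2/(nh^3)$, where $\tau^2=\int u^6K^2(u)\,du>0$.

\medskip\noindent
\textbf{Example 1. The Missing Term}

Take a random design with $h=n^{-1/9}$. Then $Z_n\to0$ in probability, and the scaled bias in (\ref{example}) tends to $5\mu_4/24$. The formula without $A$ gives $\mu_4/24$.

\medskip\noindent
\textbf{Example 2. Random Design with a Small Bandwidth}

Take $h=n^{-1/3}$, so that $nh\to\infty$ but $nh^3=1$. Now $Z_n$ is a sum of independent centred terms, uniformly $O(n^{-1/3})$, with total variance $\tau^2$. By Lindeberg's central limit theorem, the scaled bias converges in distribution to $N(5\mu_4/24,\tau^2/36)$. The bias is therefore not of the form $Ch^4+o_p(h^4)$ for any constant $C$.

\medskip\noindent
\textbf{Example 3. Fixed Design with a Small Bandwidth}

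Take $n$ odd, $h=n^{-1/2}$, and the points $j/n$ with $|j|\le(n-1)/2$. Symmetry gives $Z_n=0$. Choose $v\in(0,1]$ with $K(v)>0$, and move the point at $0$ to $vh$. This changes $F_n$ by at most $1/n$ and gives $Z_n=v^3K(v)$. The two fixed designs have the same density, but their scaled biases have different limits.

\section{Discussion}

To the order considered, the DE affects the weights only through the slope $A$. For odd $k$ this slope does not reach the leading term of the bias. For even $k$ that term vanishes by symmetry, and the slope of the regressor then contributes in the same way as the slope of the design density.

Equations (\ref{anybias}) and (\ref{anyvar}) of the proof need neither a design density nor a large sample. For small $h$, they hold whenever one observation has positive weight, even at the boundary of $I$. Thus, however sparse the design, the bias is $O(h^{k+1})$ and the variance is $1+O(h)$ times that of local constant regression. \citet[Section 4.3]{gb25} examined this variance ratio by simulation with a Gaussian kernel. Kernels with unbounded support, estimated coefficients and nonlinear equations are not treated here.

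\appendix
\section{Proof of Theorems}

The design enters only through the following standard estimate.

\medskip\noindent
\textbf{Lemma 1 (Kernel Sums)} Assume (II) and (III), and let $W(u)$ be $K^2(u)$ or $u^jK(u)$ for an integer $j\ge0$. Then
\[
S(W):=\frac1{nh}\sum_iW(u_i)=f(x_0)\int W(u)\,du+hf'(x_0)\int uW(u)\,du+O_p(h^2+\delta).
\]

\begin{proof}
Put $J=\int W(u)f(x_0+hu)\,du$. By Taylor's theorem for $f$, it is enough to show that $S(W)-J=O_p(\delta)$. For a random design, $S(W)$ has mean $J$ and variance at most $(nh)^{-1}\int W^2(u)f(x_0+hu)\,du=O(\delta^2)$, so Chebyshev's inequality applies. For a fixed design, $W$ has finite total variation $V$, and Koksma's inequality\footnote{If $\psi$ has total variation $V$, then $|\int\psi\,d(F_n-F)|\le V\sup|F_n-F|$. This is clear for the indicator of a half-line, and $\psi$ is a constant plus a signed mixture of such indicators with total absolute mass $V$.} gives
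\[
|S(W)-J|=\frac1h\left|\int W\Big(\frac{x-x_0}{h}\Big)\,d(F_n-F)(x)\right|\le\frac Vh\sup|F_n-F|=O(\delta).\qedhere
\]
\end{proof}

Since $\mu_1=0$, we have $S(K)=f(x_0)+O_p(h^2+\delta)$. The weights $w_i$ are therefore defined with probability tending to one, and we work on that event. Their moments are
\begin{equation}\label{moments}
m_j:=\sum_iw_iu_i^j=\frac{S(u^jK)}{S(K)}=\mu_j+h\mu_{j+1}\frac{f'(x_0)}{f(x_0)}+O_p(h^2+\delta).
\end{equation}

\subsection{Proof of Theorem 1}

Only points with $|u_i|\le1$ have positive weight. Uniformly over these points, (\ref{slope}) and Taylor's theorem give
\[
P_i=1+Ahu_i+O(h^2),\qquad r_i=h^{k+1}\{c_{k+1}u_i^{k+1}+c_{k+2}hu_i^{k+2}+O(h^2)\}.
\]
The $w_i$ are nonnegative and sum to one, so averaging preserves these error bounds. In particular, the denominator of (\ref{error}) is $1+O(h)$, and is positive for small $h$. Taking the conditional mean of (\ref{error}) and multiplying the two expansions, we get
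\begin{equation}\label{anybias}
\Bias(\widehat g_k(x_0)\mid X)=\{1+O(h)\}\,h^{k+1}\{c_{k+1}m_{k+1}+(c_{k+2}+Ac_{k+1})hm_{k+2}+O(h^2)\}.
\end{equation}
By (\ref{moments}), the last factor equals
\[
c_{k+1}\mu_{k+1}+B_k\mu_{k+2}h+O_p(h^2+\delta).
\]
This is $c_{k+1}\mu_{k+1}+o_p(1)$, which proves (\ref{odd}). For even $k$ we have $\mu_{k+1}=0$, which proves (\ref{even}). \qed

\subsection{Proof of Theorem 2}

The coefficient of $\varepsilon_i$ in (\ref{error}) is $w_iP_i/\sum_jw_jP_j^2=w_i\{1+O(h)\}$, uniformly in $i$. The errors are uncorrelated, so
\begin{equation}\label{anyvar}
\Var(\widehat g_k(x_0)\mid X)=\{1+O(h)\}\sum_iw_i^2\sigma^2(x_i).
\end{equation}
By (IV), $\sigma^2(x_i)=\sigma^2(x_0)+o(1)$ uniformly over the points with positive weight. By Lemma 1,
\[
nh\sum_iw_i^2=\frac{S(K^2)}{S(K)^2}=\frac{R(K)}{f(x_0)}+o_p(1).
\]
Substitution in (\ref{anyvar}) proves (\ref{variance}). \qed

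\end{document}
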